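\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Arg}{Arg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
\textbf{\Large Exact transformations of the Concrete distribution}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Abstract}
\end{center}
We determine all maps $F$ for which a fixed number of samples from a Concrete distribution, with known temperature and unknown probability vector $\beta$, can be converted into an exact Concrete sample with probability vector $F(\beta)$. The condition is that each ratio $F_i/F_k$ extends holomorphically to a product of half-planes and avoids $(-\infty,0]$. If the output has $L$ categories, then $7(L-1)$ samples achieve everything that any fixed number can, however many categories the input has. This is optimal up to the factor 7, and for two input categories the optimal number is $L-1$. Reflecting a probability vector with $K$ categories takes exactly $K-1$ samples. If the temperature is also unknown and $K\geq3$, then no fixed number suffices, and we find all isometries of the hyperbolic information metric that can be carried out on samples.

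\section{Introduction}

The Concrete, or Gumbel-softmax, distribution $C(\beta,\tau)$ is a continuous relaxation of a categorical distribution, with probability vector $\beta$ and temperature $\tau$ \cite{mamnte,jagupo}. Chow \cite{chow} described it as a reflected, rescaled and translated uniform distribution, with respect to the vector space structure of the simplex, and showed that its information metric is hyperbolic space.

Some symmetries of this metric come from operations on samples. Translating, rescaling or permuting a Concrete sample gives another Concrete sample, and none of these requires knowledge of the parameters. However, hyperbolic space has many more symmetries. An example is the reflection $\beta_j\to1/\beta_j$. Reflecting a sample does not achieve it when there are three or more categories, because the uniform distribution is not centrally symmetric. It is natural to ask whether several samples can do better. More generally, which transformations of an unknown parameter can be carried out exactly, given a fixed number of samples and a source of randomness?

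In this article, we answer the question for arbitrary maps $F$ of the probability vector at known temperature. The map may change the number of categories from $K$ to $L$, and no regularity is assumed. It can be carried out if and only if every ratio $F_i/F_k$ has a holomorphic extension to $\re\beta_1,\ldots,\re\beta_K>0$ that avoids $(-\infty,0]$. The number of samples required is then at most $7(L-1)$, regardless of $K$ and of how complicated $F$ is. For the isometries of the information metric we find the exact number, for both known and unknown temperature.

The question is an instance of Blackwell's comparison of experiments \cite{blackwell,torgersen}. Few exact comparisons are known for continuous families; see \cite{lobrpa} for a discussion and for recent single-sample constructions. For the Concrete family, the earlier examples that we know of each use one sample. Besides the operations above, one can delete categories, or merge them by taking a maximum. One can also replace $\beta_j$ by $\beta_j^\lambda$ for $0<\lambda<1$, because the Gumbel distribution is self-decomposable \cite{shasre}. We shall see that the full range for one sample is $-1/(K-1)\leq\lambda\leq1$.

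The closest classification results concern other families. Letac found the functions that preserve the Cauchy family \cite{letac}, a problem with one sample and no added randomness. Keane and O'Brien found the functions of the bias of a coin that can be simulated from a random number of tosses \cite{keaobr}, and Nacu and Peres related fast simulation to real analyticity \cite{nacper}. Here the number of samples is fixed, and the answer involves one specific complex domain.

Our construction uses the fact that the Concrete density is, up to a constant, the determinant of the Fisher information matrix of a categorical distribution. We show that seven samples give a positive semidefinite unbiased estimator of this matrix, and then combine $L-1$ independent estimators through a mixed discriminant. The positivity is a statement about complete monotonicity, whose relation to half-planes was studied by Scott and Sokal \cite{scosok}.

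In Section 2, we set up the problem and derive necessary conditions. In Section 3, we construct the estimator. In Section 4, we prove the classification and examine powering and reflection. In Section 5, we apply these results to the information metric.

\section{Concrete distribution}

Let $K,L\geq2$ and $\R_+=(0,\infty)$. We write $S_K$ for the open probability simplex in $\R^K$, $\bar S_K$ for its closure, and $\one=(1,\ldots,1)$. A vector $x\in\R_+^K$ is normalized by $\cl(x)=x/\sum_jx_j$. The vector space operations on $S_K$ are perturbation, $x\oplus y=\cl(x_jy_j)$, and powering, $\lambda\odot x=\cl(x_j^\lambda)$ \cite{aitchison}. The measure $\nu(\dd x)=\dd^{K-1}x/\prod_jx_j$ is Lebesgue measure in the coordinates $\log(x_j/x_K)$.

Probability vectors need not be normalized, so functions of $\beta\in S_K$ are regarded as scale-invariant functions on $\R_+^K$. We let $\Pi=\{z\in\C:\re z>0\}$, and call $\C\setminus(-\infty,0]$ the slit plane. The slit plane is the set of quotients of two elements of $\Pi$. A holomorphic function on $\Pi^K$ is determined by its values on $\R_+^K$.

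\subsection{Basic properties}

The distribution $C(\beta,\tau)$ is the law of $X=\cl((\beta_j/E_j)^{1/\tau})$, where the $E_j$ are independent unit exponential variables. If $\tau$ is known, then observing $X$ is equivalent to observing $U=(-\tau)\odot X=\cl(E_j/\beta_j)$.

More generally, let $D(m,\beta)$ be the law of $\cl(G_j/\beta_j)$, where the $G_j$ are independent $\mathrm{Gamma}(m)$ variables. This is a scaled Dirichlet distribution, and $U\sim D(1,\beta)$. Its standard density can be written as
\begin{equation}
D(m,\beta)(\dd u)=\Lambda(u,\beta)^m\,D(m,\one)(\dd u),\qquad
\Lambda(u,\beta)=\frac{\prod_{j=1}^K\beta_j}{(\beta\cdot u)^K},
\label{likelihood}
\end{equation}
where $D(1,\one)$ is the uniform distribution.

For fixed $m>0$, define the transform of a finite signed measure $\sigma$ on $(\bar S_K)^d$ by
\begin{equation}
\hat\sigma(\beta^1,\ldots,\beta^d)=\int\prod_{s=1}^d\Lambda(u^s,\beta^s)^m\,\sigma(\dd u^1,\ldots,\dd u^d),
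\label{transform}
\end{equation}
where superscripts label different vectors.

\begin{lemma}
\label{unique}
Each moment of $\sigma$ is a fixed linear combination of derivatives of $\hat\sigma$ at $(\one,\ldots,\one)$. In particular, $\hat\sigma$ determines $\sigma$.
\end{lemma}

\begin{proof}
Divide \eqref{transform} by $\prod_{s,j}(\beta^s_j)^m$ and differentiate under the integral. Since $\one\cdot u^s=1$, the derivatives at $(\one,\ldots,\one)$ are nonzero multiples of the moments. Moments determine a finite signed measure on a compact set.
\end{proof}

\subsection{Cost of a transformation}

We say that one family of distributions can be \emph{converted} into another if a single Markov kernel, independent of the parameter, takes each member of the first to the corresponding member of the second. The \emph{cost} $N(F)$ of a map $F:S_K\to S_L$ is the least $n\geq1$ for which $C(\beta,\tau)^{\otimes n}$ can be converted into $C(F(\beta),\tau)$, with $\tau$ fixed and $\beta$ ranging over $S_K$. If there is no such $n$, then $N(F)=\infty$. It is equivalent to convert $D(1,\beta)^{\otimes n}$ into $D(1,F(\beta))$, so the cost does not depend on $\tau$.

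We call $F$ \emph{admissible} if every ratio $F_k/F_i$ extends to a holomorphic function from $\Pi^K$ to the slit plane.

\begin{proposition}
\label{necessary}
A map of finite cost is admissible.
\end{proposition}

\begin{proof}
Let $Y\sim D(1,F(\beta))$ be the output of the kernel. Fix $i\neq k$ and put $R=F_k/F_i$. For $t>0$, a comparison of two exponential variables gives
\begin{equation}
P_t(\beta):=\mathbb P(Y_i<tY_k)=\frac{t}{t+R(\beta)}.
\end{equation}
On the other hand, $P_t(\beta)$ is the integral of $\prod_{s=1}^n\Lambda(u^s,\beta)$ against a fixed finite measure. Since $|z\cdot u|\geq\min_j\re z_j$ for $z\in\Pi^K$, it extends holomorphically to $\Pi^K$. The identity
\begin{equation}
P_t\,[1+(t-1)P_1]=tP_1
\label{Pt}
\end{equation}
holds on $\R_+^K$, and so on $\Pi^K$. If $P_1$ took a real value $c\notin[0,1]$, then \eqref{Pt} would fail for $t=1-1/c>0$. By the open mapping theorem, a nonconstant $P_1$ therefore omits $0$ and $1$ as well, and a constant $P_1$ lies in $(0,1)$. Hence $1/P_1-1$ is a holomorphic extension of $R$ with values in the slit plane.
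\end{proof}

Lower bounds on a finite cost come from likelihood ratios.

\begin{lemma}
\label{lower}
Let $a>0$. If $F(t,1,\ldots,1)=\cl(t^{-a},1,\ldots,1)\in S_L$ for all $t\geq1$, then $N(F)\geq a(L-1)$.
\end{lemma}

\begin{proof}
Take $\beta=(t,1,\ldots,1)$ with $t>1$. Then $\Lambda(u,\beta)\leq t$, so $D(1,\beta)^{\otimes n}\leq t^nD(1,\one)^{\otimes n}$. A Markov kernel preserves this inequality. If $n$ samples suffice, it follows that
\begin{equation}
\frac{t^{-a}}{(t^{-a}u_1+1-u_1)^L}\leq t^n
\end{equation}
for all $u\in S_L$. As $u_1\to1$, the left side tends to $t^{a(L-1)}$.
\end{proof}

\subsection{Merging and splitting}

Each sample has its own unobserved normalization, so we cannot add the underlying exponential variables to obtain gamma variables. The first part of the next lemma is a substitute for this. The second part is a form of the self-decomposability in \cite{shasre}.

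\begin{lemma}
\label{merge}
Let $m$ be a positive integer.
\begin{enumerate}
\item[(a)] $D(1,\beta)^{\otimes(2m-1)}$ can be converted into $D(m,\beta)$.
\item[(b)] If $0<a\leq1/m$, then $D(1,\beta)$ can be converted into $D(1,a\odot\beta)^{\otimes m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G\sim\mathrm{Gamma}(m)$. With $\psi$ the digamma function, Malmst\'en's formula is
\begin{equation}
\mathbb E(G^{\ii t})=\exp\bigg(\ii t\psi(m)+\int_0^\infty(e^{-\ii tx}-1+\ii tx)\frac{e^{-mx}}{1-e^{-x}}\frac{\dd x}{x}\bigg).
\end{equation}
Thus $-\log G$ is infinitely divisible, with no Gaussian part, and its L\'evy measure has density $e^{-mx}/(1-e^{-x})$ with respect to $\dd x/x$. For a unit exponential variable $E$, the corresponding density for $-a\log E$ is $e^{-x/a}/(1-e^{-x/a})$. When one such density dominates another, their difference defines a L\'evy measure, so the first law is the convolution of the second with a probability measure.

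(a) Put $n=2m-1$. The integers $m,\ldots,m+n-1$ have mean $n$, so convexity gives
\begin{equation}
\frac{e^{-mx}}{1-e^{-x}}=\frac{\sum_{k=0}^{n-1}e^{-(m+k)x}}{1-e^{-nx}}\geq\frac{ne^{-nx}}{1-e^{-nx}}.
\end{equation}
There is therefore an independent positive variable $Z$ for which $(E_1\cdots E_n)^{1/n}Z$ is $\mathrm{Gamma}(m)$. Given samples $U^1,\ldots,U^n$, draw independent copies $Z_j$ of $Z$ and output $\cl((U_j^1\cdots U_j^n)^{1/n}Z_j)$. The normalizations of the samples cancel, and the output has law $D(m,\beta)$.

(b) Since $1\leq m\leq1/a$, we have $e^{-mx}/(1-e^{-x})\geq e^{-x/a}/(1-e^{-x/a})$. Hence $E^aZ$ is $\mathrm{Gamma}(m)$ for some independent $Z$. For each $j$, independently draw a copy $Z_j$ of $Z$ and a uniformly distributed probability vector $(B_{1j},\ldots,B_{mj})$. The variables $E_j^aZ_jB_{sj}$ are independent unit exponentials, so the $m$ vectors $\cl(U_j^aZ_jB_{sj})$, $s=1,\ldots,m$, have the required joint law.
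\end{proof}

\section{Positive unbiased estimators}

By \eqref{likelihood}, an unbiased estimator of $V(\beta)$ from a sample of $D(m,\beta)$ expresses $V$ as a transform \eqref{transform} with $d=1$. We need estimators that are positive, but we allow them to be measures rather than functions. In this section and in the proof of Theorem \ref{main}, we take
\begin{equation}
m=\begin{cases}1,&K=2,\\4,&K\geq3.\end{cases}
\label{mchoice}
\end{equation}

\subsection{Complete monotonicity}

A smooth function on $\R_+^K$ is completely monotone if $(-1)^k$ times each partial derivative of order $k$ is nonnegative, for all $k\geq0$. The property is preserved by products and positive mixtures. By the Bernstein--Hausdorff--Widder theorem, it holds if and only if the function is the Laplace transform of a positive measure on $[0,\infty)^K$, which is then unique (see e.g.\ Section 2 of \cite{scosok}).

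We shall use the elementary example
\begin{equation}
\frac{1}{b(b^2+\omega^2)}=\int_0^\infty e^{-bt}\,\frac{1-\cos\omega t}{\omega^2}\,\dd t,\qquad b>0,\quad\omega\neq0,
\label{askey}
\end{equation}
which is familiar from the work of Askey and Pollard \cite{askpol}.

\begin{lemma}
\label{positive}
Let $V:\R_+^K\to\R_+$ be scale-invariant, and suppose that it extends to a holomorphic function from $\Pi^K$ to the slit plane. Then there is a finite positive measure $\sigma$ on $\bar S_K$ such that
\begin{equation}
V(\beta)=\int\Lambda(u,\beta)^m\,\sigma(\dd u).
\end{equation}
\end{lemma}

\begin{proof}
We first show that $V(\beta)/\prod_j\beta_j^m$ is completely monotone. The principal square root $H=\sqrt V$ has positive real part on $\Pi^K$. For $\epsilon>0$, let
\begin{equation}
H_\epsilon(z)=\big[\epsilon+1/H(z+\epsilon\one)\big]^{-1}.
\end{equation}
This function is bounded and holomorphic on a neighbourhood of the closure of $\Pi^K$, has positive real part, and is real on $\R_+^K$. Apply the Poisson formula for a half-plane in each variable, take the real part, and divide by $\prod_j\beta_j^2$. For $\beta\in\R_+^K$, this gives
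\begin{equation}
\frac{H_\epsilon(\beta)}{\prod_j\beta_j^2}=\frac1{\pi^K}\int_{\R^K}\frac{\re H_\epsilon(\ii\omega)}{\prod_j\beta_j(\beta_j^2+\omega_j^2)}\,\dd^K\omega,
\end{equation}
which is completely monotone by \eqref{askey}. As $\epsilon\to0$, we have $H_\epsilon\to H$ locally uniformly on $\Pi^K$, so all derivatives converge. Hence $H/\prod_j\beta_j^2$ is completely monotone, and so is its square $V/\prod_j\beta_j^4$.

For $K=2$, scale invariance gives $H(\beta)=h(\sqrt{\beta_1/\beta_2})$, where $h(w)=H(w,1/w)$ maps $\Pi$ to $\Pi$. With $h_\epsilon$ defined in the same way, the Poisson formula in one variable gives
\begin{equation}
\frac{h_\epsilon(\sqrt{\beta_1/\beta_2})}{\sqrt{\beta_1\beta_2}}=\frac1\pi\int_\R\frac{\re h_\epsilon(\ii\omega)}{\beta_1+\omega^2\beta_2}\,\dd\omega.
\end{equation}
Letting $\epsilon\to0$ and squaring shows that $V/(\beta_1\beta_2)$ is completely monotone.

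In either case, $V/\prod_j\beta_j^m$ is the Laplace transform of a positive measure $\mu$, and is homogeneous of degree $-Km$. Uniqueness implies that $\mu(cB)=c^{Km}\mu(B)$ for all $c>0$ and Borel sets $B$. Since $\mu$ is locally finite, it has no atom at the origin. Writing points as $ru$, with $r>0$ and $u\in\bar S_K$, it takes the form $r^{Km-1}\,\dd r\,\sigma(\dd u)/\Gamma(Km)$ with $\sigma$ finite. The integral over $r$ gives $V(\beta)/\prod_j\beta_j^m=\int(\beta\cdot u)^{-Km}\sigma(\dd u)$.
\end{proof}

\subsection{Categorical Fisher information}

Let $F:S_K\to S_L$ be admissible, and put $d=L-1$. We describe a point $u\in S_L$ by the coordinates $y_i=\log(u_i/u_L)$, so that $y\in\R^d$ and $y_L=0$. Define
\begin{equation}
\phi(y,\beta)=\log\sum_{i=1}^LF_i(\beta)e^{y_i},\qquad
p_i=\frac{F_i(\beta)e^{y_i}}{\sum_{k=1}^LF_k(\beta)e^{y_k}}.
\end{equation}
With respect to $y$, the gradient of $\phi$ is $(p_1,\ldots,p_d)$, and its Hessian is the positive definite $d\times d$ matrix
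\begin{equation}
M_{ik}(y,\beta)=p_i\delta_{ik}-p_ip_k.
\end{equation}
This is the Fisher information of the categorical distribution $p$ in its natural parameters, and $\det M=\prod_{i=1}^Lp_i$. From \eqref{likelihood}, the distribution that we wish to produce is
\begin{equation}
D(1,F(\beta))(\dd y)=d!\,\det M(y,\beta)\,\dd^dy.
\label{target}
\end{equation}

\begin{lemma}
\label{sector}
For $y\in\R^d$ and nonzero $v\in\R^d$, the function $V(\beta)=v^{\mathsf T}M(y,\beta)v$ extends to a holomorphic function from $\Pi^K$ to the slit plane.
\end{lemma}

\begin{proof}
Let $\theta_i=\Log(F_i/F_L)$ on $\Pi^K$, using the principal logarithm. The identity $\theta_i-\theta_k=\Log(F_i/F_k)$ holds on $\R_+^K$, and so on $\Pi^K$. At any given point of $\Pi^K$, the numbers $\im\theta_i$ therefore lie in an interval of length less than $\pi$. We can choose a real $\chi$ so that every $w_i=e^{y_i+\theta_i-\ii\chi}$ lies in $\Pi$. Then $W=\sum_{i=1}^Lw_i$ lies in $\Pi$. In particular $W\neq0$, so the functions $p_i=w_i/W$, which do not depend on $\chi$, are holomorphic on $\Pi^K$.

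Put $v_L=0$ and $c=\sum_ip_iv_i\in\C$. Since $\sum_iw_i(v_i-c)=0$ and the $v_i$ are real,
\begin{equation}
WV=\sum_{i=1}^Lw_i(v_i-c)^2=\sum_{i=1}^Lw_i(v_i-c)(v_i-\bar c)=\sum_{i=1}^Lw_i|v_i-c|^2.
\end{equation}
The $v_i$ are not all equal, so $WV\in\Pi$. Hence $V$ is a quotient of two elements of $\Pi$.
\end{proof}

\begin{corollary}
\label{matrix}
For each $y\in\R^d$, there are a finite positive measure $\rho_y$ on $\bar S_K$ and a bounded measurable function $A_y(u)$, with values in the positive semidefinite $d\times d$ matrices, such that
\begin{equation}
M(y,\beta)=\int\Lambda(u,\beta)^mA_y(u)\,\rho_y(\dd u).
\end{equation}
\end{corollary}

\begin{proof}
By Lemmas \ref{positive} and \ref{sector}, each $v^{\mathsf T}Mv$ is the transform of a finite positive measure. By polarization, each $M_{ik}$ is the transform of a finite signed measure $\Sigma_{ik}=\Sigma_{ki}$. By Lemma \ref{unique}, the measure $\sum_{i,k}v_iv_k\Sigma_{ik}$ is positive for every $v$. Let $\rho_y=\sum_{i,k}|\Sigma_{ik}|$ and $A_y=\dd\Sigma/\dd\rho_y$. Outside a null set, on which we redefine $A_y$ to be zero, we have $v^{\mathsf T}A_yv\geq0$ for all rational $v$, and so for all $v$.
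\end{proof}

\section{Transformations of finite cost}

\subsection{Classification}

For symmetric $d\times d$ matrices, let $\mathcal D(A_1,\ldots,A_d)$ be the coefficient of $t_1\cdots t_d$ in $\det(\sum_st_sA_s)$. Up to normalization, this is the mixed discriminant (see e.g.\ \cite{bapat}). It is multilinear, and $\mathcal D(A,\ldots,A)=d!\det A$. For rank-one matrices $A_s=a_sa_s^{\mathsf T}$ it equals $\det(a_1,\ldots,a_d)^2$, so it is nonnegative whenever all the $A_s$ are positive semidefinite.

For an admissible map $F$, we extend the density \eqref{target} to a function of $d$ independent probability vectors,
\begin{equation}
g(y;\beta^1,\ldots,\beta^d)=\mathcal D\big(M(y,\beta^1),\ldots,M(y,\beta^d)\big).
\end{equation}
This is still a probability density in $y$. The statement is a case of the relation between mixed Monge--Amp\`ere measures and mixed volumes \cite{pasrul}, and we include the short proof.

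\begin{lemma}
\label{mass}
For all $\beta^1,\ldots,\beta^d$, we have $\int_{\R^d}g(y;\beta^1,\ldots,\beta^d)\,\dd^dy=1$.
\end{lemma}

\begin{proof}
Take $t_1,\ldots,t_d>0$ with sum $T$, and let $\Phi(y)=\sum_st_s\phi(y,\beta^s)$. Its Hessian is positive definite, so $\nabla\Phi$ is a diffeomorphism onto its image. The image lies in $\Delta=\{x\in\R_+^d:\sum_ix_i<T\}$. The difference between $\Phi(y)$ and $T\max(0,y_1,\ldots,y_d)$ is bounded, so for $x\in\Delta$ the function $\Phi(y)-x\cdot y$ tends to infinity with $|y|$ and has a minimum. The image is therefore all of $\Delta$, and a change of variables gives
\begin{equation}
\int_{\R^d}\det\bigg(\sum_{s=1}^dt_sM(y,\beta^s)\bigg)\dd^dy=\frac{(t_1+\cdots+t_d)^d}{d!}.
\end{equation}
The integrand is a polynomial in $t$. Its coefficients are fixed linear combinations of finitely many of its values, so they are integrable. Compare the coefficients of $t_1\cdots t_d$.
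\end{proof}

We can now prove the main result.

\begin{theorem}
\label{main}
A map $F:S_K\to S_L$ has finite cost if and only if it is admissible. Every admissible map satisfies
\begin{equation}
N(F)\leq\begin{cases}L-1,&K=2,\\7(L-1),&K\geq3.\end{cases}
\end{equation}
For all $K$ and $L$, there is an admissible map with $N(F)\geq L-1$.
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{necessary}. For the last statement, apply Lemma \ref{lower} with $a=1$ to the admissible map $F(\beta)=\cl(\beta_2,\beta_1,\ldots,\beta_1)$.

Now let $F$ be admissible. By Lemma \ref{merge}(a) and \eqref{mchoice}, it suffices to convert $D(m,\beta)^{\otimes d}$ into \eqref{target}. Write $\mathbf u=(u^1,\ldots,u^d)$. Using Corollary \ref{matrix}, define for each $y$ the finite positive measure
\begin{equation}
\sigma_y(\dd\mathbf u)=\mathcal D\big(A_y(u^1),\ldots,A_y(u^d)\big)\,\rho_y(\dd u^1)\cdots\rho_y(\dd u^d).
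\end{equation}
By multilinearity, its transform is
\begin{equation}
\hat\sigma_y(\beta^1,\ldots,\beta^d)=g(y;\beta^1,\ldots,\beta^d).
\label{sigmahat}
\end{equation}
The function $g$ is jointly smooth, so the moments of $\sigma_y$ are continuous in $y$ by Lemma \ref{unique}. Hence $y\mapsto\sigma_y$ is weakly continuous, and we may form the positive measure $J(\dd\mathbf u,\dd y)=\sigma_y(\dd\mathbf u)\,\dd^dy$.

Since $\Lambda(u,\one)=1$, Lemma \ref{mass} and \eqref{sigmahat} show that $J$ is a probability measure. They also show that the transform of its $\mathbf u$-marginal is identically 1. By \eqref{likelihood}, the same is true of $D(m,\one)^{\otimes d}$, so these two measures are equal by Lemma \ref{unique}. Let $\kappa(\mathbf u,\dd y)$ be a regular conditional distribution of $y$ given $\mathbf u$ under $J$, so that
\begin{equation}
J(\dd\mathbf u,\dd y)=D(m,\one)^{\otimes d}(\dd\mathbf u)\,\kappa(\mathbf u,\dd y).
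\end{equation}
The kernel $\kappa$ does not depend on $\beta$. For every $\beta$ and every Borel set $B\subset\R^d$,
\begin{align}
\int\kappa(\mathbf u,B)\,D(m,\beta)^{\otimes d}(\dd\mathbf u)
&=\int_{y\in B}\prod_{s=1}^d\Lambda(u^s,\beta)^m\,J(\dd\mathbf u,\dd y)\nonumber\\
&=\int_Bg(y;\beta,\ldots,\beta)\,\dd^dy\nonumber\\
&=\int_Bd!\,\det M(y,\beta)\,\dd^dy,
\end{align}
which agrees with \eqref{target}.
\end{proof}

For $K=2$, the largest finite cost is thus exactly $L-1$. For $K\geq3$, we have not determined the best constant in place of 7.

The case $K=L=2$ concerns the logistic location family. A transformation of the odds $r=\beta_1/\beta_2$ can be carried out with one sample if it extends to a holomorphic self-map of the slit plane, and otherwise cannot be carried out with any fixed number. For example, $r\to\log(1+r)$ has cost 1. The map $r\to r+c+1/r$ has cost 1 for $c\geq2$, but infinite cost for $-2<c<2$.

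\begin{corollary}
\label{examples}
Let $A$ be a real $L\times K$ matrix.
\begin{enumerate}
\item[(a)] If $A$ is nonnegative and has no zero row, then $\beta\to\cl(A\beta)$ has cost at most $7(L-1)$.
\item[(b)] If the rows of $A$ have equal sums, then $\beta\to\cl(\prod_j\beta_j^{A_{ij}})$ has finite cost if and only if $\sum_j|A_{ij}-A_{kj}|\leq2$ for all $i$ and $k$.
\item[(c)] Any composition of maps of finite cost that ends in $S_L$ has cost at most $7(L-1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), each $(Az)_i$ lies in $\Pi$ when $z\in\Pi^K$. For (b), the continuous argument of $F_i/F_k$ is $\sum_j(A_{ij}-A_{kj})\Arg z_j$, where the $\Arg z_j$ range independently over $(-\pi/2,\pi/2)$. For (c), composing the kernels shows that the cost is at most the product of the costs, and so is finite. In each case, apply Theorem \ref{main}.
\end{proof}

Part (a) includes running a Markov chain for any number of steps from the unknown initial distribution $\beta$. Part (b) covers all maps that are linear with respect to $\oplus$ and $\odot$.

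\subsection{Reflection and powering}

For the reflection there is an explicit kernel, which takes the cross product of $K-1$ vectors in $\C^K$. The same piece of linear algebra is used to conjugate an unknown unitary operator on $\C^K$ with $K-1$ queries \cite{misomu,ebler}.

\begin{lemma}
\label{cross}
Let $U^1,\ldots,U^{K-1}$ be independent samples from $D(1,\beta)$, and let $\chi_{sj}$ be independent uniform angles. Let $v\in\C^K$ span the null space of the $(K-1)\times K$ matrix with entries $(U^s_j)^{1/2}e^{\ii\chi_{sj}}$. Then $\cl(|v_j|^2)\sim D(1,(-1)\odot\beta)$.
\end{lemma}

\begin{proof}
A standard complex normal variable has a unit exponential squared modulus and an independent uniform phase. Up to a rescaling of its rows, the matrix is therefore distributed as $(Z_{sj}\beta_j^{-1/2})$, where the $Z_{sj}$ are independent standard complex normal variables. The null space of $Z$ is almost surely a line. Its law is invariant under the unitary group, so it is the law of the line through a standard complex normal vector $w$. We may take $v_j=\beta_j^{1/2}w_j$, and so $\cl(|v_j|^2)$ is distributed as $\cl(\beta_jE_j)$.
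\end{proof}

\begin{theorem}
\label{power}
Let $N_\lambda$ be the cost of $\beta\to\lambda\odot\beta$ on $S_K$. Then $N_\lambda=\infty$ for $|\lambda|>1$, and $N_\lambda=1$ for $0\leq\lambda\leq1$. For $0<a\leq1$,
\begin{equation}
\lceil a(K-1)\rceil\leq N_{-a}\leq\bigg\lceil\frac{K-1}{\lfloor1/a\rfloor}\bigg\rceil.
\label{powerbounds}
\end{equation}
In particular, $N_{-1}=K-1$, and $N_\lambda=1$ if and only if $-1/(K-1)\leq\lambda\leq1$.
\end{theorem}

\begin{proof}
The case $|\lambda|>1$ follows from Corollary \ref{examples}(b), the case $0<\lambda\leq1$ from Lemma \ref{merge}(b) with $m=1$, and the case $\lambda=0$ is trivial. The lower bound in \eqref{powerbounds} is Lemma \ref{lower}. For the upper bound, use Lemma \ref{merge}(b) to split each sample into $\lfloor1/a\rfloor$ samples from $D(1,a\odot\beta)$, and apply Lemma \ref{cross} to $K-1$ of these.
\end{proof}

The bounds \eqref{powerbounds} agree when $1/a$ is an integer, and for all $a$ when $K\leq3$. In general they differ by at most a factor of 2, and we do not know whether the lower bound is always attained.

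The single-sample case can be stated as a property of the uniform distribution alone.

\begin{corollary}
Let $U$ be uniform on $S_K$. There is a random $Z\in S_K$, independent of $U$, for which $(\lambda\odot U)\oplus Z$ is uniform if and only if $-1/(K-1)\leq\lambda\leq1$.
\end{corollary}

\begin{proof}
If $Z$ exists, then $u\to(\lambda\odot u)\oplus Z$ converts $D(1,\beta)$ into $D(1,\lambda\odot\beta)$, so $N_\lambda=1$. Conversely, the single-sample kernels in Theorem \ref{power} have this form. This is clear for $\lambda\geq0$. For $\lambda=-a$, up to a rescaling of rows, the sample enters the matrix of Lemma \ref{cross} only through a factor $U_j^{a/2}$ in column $j$. It therefore enters $|v_j|^2$ only through a factor $U_j^{-a}$.
\end{proof}

\section{Isometries of the information metric}

Let $\mu=(\log\beta)/\tau$, regarded modulo multiples of $\one$, or equivalently as a vector in the hyperplane $\one^\perp$. In these coordinates, the information metric computed in \cite{chow} is
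\begin{equation}
\dd s^2=\tau^2\bigg(\ell^2\,[\dd(1/\tau)]^2+\frac1{2(K+1)}\sum_{i=1}^K\sum_{j=1}^K(\dd\mu_i-\dd\mu_j)^2\bigg),
\label{metric}
\end{equation}
where $\ell^2=(K-1)(K\pi^2/6+1)/(K+1)$. This is the half-space model of $\mathbb H^K$, and the surfaces of constant temperature are the horospheres centred at infinity. Each of them is Euclidean, with isometries $\log\beta\to R\log\beta+b$, where $R$ is an orthogonal map of $\one^\perp$. We first consider a known temperature.

\begin{theorem}
\label{known}
The isometry $\log\beta\to R\log\beta+b$ has cost 1 if $R$ is a permutation of the coordinates, cost $K-1$ if $-R$ is a permutation of the coordinates, and infinite cost otherwise.
\end{theorem}

\begin{proof}
Translations and permutations of $\log\beta$ are induced by invertible maps of a sample, so composing with them does not change the cost. The first two cases then follow from Theorem \ref{power}.

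Suppose that the cost is finite, and extend $R$ to $\R^K$ by $R\one=\one$. Let $e_1,\ldots,e_K$ be the coordinate vectors, and let $v=R^{\mathsf T}(e_i-e_k)$ with $i\neq k$. Then $\sum_jv_j=0$ and $\sum_jv_j^2=2$, while $\sum_j|v_j|\leq2$ by Corollary \ref{examples}(b). The positive and negative parts of $v$ each have sum at most 1, so $\sum_jv_j^2=2$ forces each of them to be a coordinate vector. Hence $R^{\mathsf T}$ preserves the root system $A_{K-1}=\{e_i-e_k:i\neq k\}$. The automorphisms of this root system are the permutations and their negatives (see e.g.\ Section 12.2 of \cite{humphreys}).
\end{proof}

The isometries of finite cost are precisely the isometries of a different geometry on the simplex, namely Hilbert's projective metric, as classified in \cite{lemwal}.

The kernel of Lemma \ref{cross} uses the temperature, through $U=(-\tau)\odot X$. We now show that this is unavoidable. The half-plane condition is invariant under $\beta_j\to1/\beta_j$, but the corresponding domain at a complex temperature is not.

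\begin{proposition}
\label{noreflection}
Let $K\geq3$. There is no $n$ for which $C(\beta,\tau)^{\otimes n}$ can be converted into $C((-1)\odot\beta,\tau)$, with both $\beta$ and $\tau$ unknown.
\end{proposition}

\begin{proof}
Suppose that there is such a kernel, and restrict to $\beta=(b,1,\ldots,1)$. The density of $r=(-1)\odot X$ with respect to $\nu$ is
\begin{equation}
f_{b,\tau}(r)=\frac{(K-1)!\,\tau^{K-1}\,b\prod_jr_j^\tau}{Q_{b,\tau}(r)^K},\qquad
Q_{b,\tau}(r)=br_1^\tau+\sum_{j=2}^Kr_j^\tau.
\end{equation}
For $(b,\tau)\in\C\times\Pi$, the function $Q_{b,\tau}$ is continuous on $\bar S_K$, with $0^\tau=0$. Let $\Omega$ be the open set of $(b,\tau)$ for which it has no zero on $\bar S_K$. Locally on $\Omega$, we have $|f_{b,\tau}(r)|\leq c\prod_jr_j^\delta$ for some $c,\delta>0$, and this bound is $\nu$-integrable. Integrals of bounded functions against $f_{b,\tau}$, or against its $n$-fold product, are therefore holomorphic on $\Omega$, and the $L^1(\nu)$ norm $\|f_{b,\tau}\|$ is locally bounded.

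Let $\Omega'$ be the connected component of $\{(b,\tau)\in\Omega:(1/b,\tau)\in\Omega\}$ that contains $\R_+^2$. Let $\kappa$ be the kernel, expressed in terms of $r$. For any bounded measurable function $\varphi$, the identity
\begin{equation}
\int\varphi\,f_{1/b,\tau}\,\dd\nu=\int(\kappa\varphi)(r^1,\ldots,r^n)\prod_{s=1}^nf_{b,\tau}(r^s)\,\dd\nu^{\otimes n}
\end{equation}
holds on $\R_+^2$, and so on $\Omega'$. Since $\sup|\kappa\varphi|\leq\sup|\varphi|$, we obtain
\begin{equation}
\|f_{1/b,\tau}\|\leq\|f_{b,\tau}\|^n,\qquad(b,\tau)\in\Omega'.
\label{normbound}
\end{equation}

Take $\tau=1+\ii\epsilon$, with $\epsilon>0$ small. For a probability vector $q$, let $\eta(q)=-\sum_jq_j\log q_j$ be its entropy. Since $x(\log x)^2$ is bounded on $(0,1]$, we have
\begin{equation}
W(q):=\sum_jq_j^\tau=1-\ii\epsilon\,\eta(q)+O(\epsilon^2),
\label{entropy}
\end{equation}
uniformly on a closed simplex. Applying this on $\bar S_K$ shows that $(1,\tau)\in\Omega'$ for all small $\epsilon$.

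We next locate the zeros of $Q_{b,\tau}$ for $b=e^{\ii\chi}$. There are none with $r_1=1$, and by \eqref{entropy} there are none with $r_1=0$. Otherwise, write $r=\cl(x,q)$, with $x>0$ and $q\in\bar S_{K-1}$. The equation for a zero is $e^{\ii\chi}x^\tau=-W(q)$. It is equivalent to $x=|W(q)|$ and $\chi\equiv\pi+\alpha(q)$ modulo $2\pi$, where
\begin{equation}
\alpha(q)=\Arg W(q)-\epsilon\log|W(q)|=-\epsilon\,\eta(q)+O(\epsilon^2).
\end{equation}
The minimum and maximum of $\alpha$ on $\bar S_{K-1}$ are
\begin{equation}
\alpha_-=-\epsilon\log(K-1)+O(\epsilon^2),\qquad\alpha_+=O(\epsilon^2).
\end{equation}
Since $K\geq3$, we may fix $\epsilon$ so small that $\alpha_-+\alpha_+<0$. The entropy has its unique maximum at the centre of the simplex, so we may also assume that $\alpha_-$ is attained in the interior.

Put $\chi_0=\pi+\alpha_-$. Then $(e^{\ii\chi},\tau)\in\Omega$ for $-\pi+\alpha_+<\chi<\chi_0$, and this interval contains $[-\chi_0,\chi_0)$. It follows that $(e^{-\ii\chi},\tau)\in\Omega'$ for $0\leq\chi<\chi_0$, and that the right side of \eqref{normbound} stays bounded along this path as $\chi\to\chi_0$. By Fatou's lemma, $f_{e^{\ii\chi_0},\tau}$ is integrable. However, $Q_{e^{\ii\chi_0},\tau}$ vanishes at an interior point $r^*$, near which it is smooth. Hence $|f_{e^{\ii\chi_0},\tau}(r)|\geq c|r-r^*|^{-K}$ near $r^*$, for some $c>0$. This is not integrable in $K-1$ dimensions, which is a contradiction.
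\end{proof}

We can now treat the full isometry group of the information metric.

\begin{theorem}
Let $\Psi$ be an isometry of the information metric \eqref{metric}. Then $C(\beta,\tau)^{\otimes n}$ can be converted into $C(\Psi(\beta,\tau))$ for some $n$, with both $\beta$ and $\tau$ unknown, if and only if
\begin{equation}
\Psi:(\mu,1/\tau)\to(cR\mu+b,\;c/\tau),
\label{similarity}
\end{equation}
where $c>0$ and $R$ is a permutation of the coordinates. In this case one sample suffices.
\end{theorem}

\begin{proof}
Modulo multiples of $\one$, we have $\log X=\mu-(\log E)/\tau$. If $R$ is a permutation, then $X\to\cl(e^{b_j})\oplus(c\odot RX)$ therefore carries out \eqref{similarity}.

Conversely, suppose that $\Psi$ can be carried out. Call two measures comparable if each is bounded by a multiple of the other. Two Concrete distributions at the same temperature are comparable, by \eqref{likelihood}. Two at different temperatures are not, as is seen by letting $t\to\infty$ in
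\begin{equation}
\mathbb P(X_1>tX_2)=\frac{\beta_1}{\beta_1+\beta_2t^\tau}.
\end{equation}
Comparability is preserved by taking products and by Markov kernels. Hence $\Psi$ maps each horosphere centred at infinity into another such horosphere, and so fixes the point at infinity. An isometry of the half-space model that fixes infinity is a Euclidean similarity (see e.g.\ Chapter 4 of \cite{ratcliffe}). Thus $\Psi$ has the form \eqref{similarity} with $R$ orthogonal.

By perturbing and powering the output, we may assume that $b=0$ and $c=1$. At a fixed temperature, Theorem \ref{known} then shows that $R$ or $-R$ is a permutation. For $K=2$ these cases coincide. For $K\geq3$, permuting the output reduces the second case to the reflection, which is excluded by Proposition \ref{noreflection}.
\end{proof}

The isometries of $\mathbb H^K$ form a group of dimension $K(K+1)/2$, whereas those that can be carried out on a fixed number of samples form a subgroup of dimension $K$. At a known temperature, exactly one further coset of isometries of the horosphere becomes available when $K\geq3$. It is the coset of the reflection, and it first appears at $K-1$ samples.

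\end{document}
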